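\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage[title]{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TFN}{\mathcal{TFN}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\prf}{\par\noindent{\bf Proof. }}
\newcommand{\eop}{\hfill$\square$\par\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{de}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{On the Attention Needed by Transformers for Maxout Networks and
Continuous Piecewise Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu, Yang and Zhou showed that every maxout network and every continuous
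piecewise linear (CPWL) function is represented by some Transformer
architecture, exactly with hardmax and to any accuracy with softmax.
We determine how much attention such results require.
Consider $T$ tokens of dimension $n$ and a Transformer with $L$ blocks and $H$
heads of size $k$. Its embedding dimension, feedforward width, weights and
softmax scale are arbitrary.
We give an explicit ReLU network of size polynomial in $nT$, and a single
maxout neuron, that lie at positive distance from every architecture with
$LHk<n(T-1)$.
Conversely, $\lceil n(T-1)/(Hk)\rceil+2$ blocks represent every CPWL function
exactly. This determines the optimal depth to within two blocks.
Maxout layers of bounded rank behave differently. For fixed token dimensions
and depth, $\Theta(\sqrt T)$ heads are necessary and sufficient, whereas the
earlier construction uses $\Theta(T)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

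A Transformer~\cite{vaswani} alternates between two kinds of layers.
Feedforward layers compute inside each token, and self-attention layers move
information between tokens. With $L$ blocks and $H$ heads of size $k$, each
token receives $LHk$ real numbers during the whole computation. We call $LHk$
the \emph{attention budget}.

Gu, Yang and Zhou~\cite{gyz} proved that Transformers can simulate maxout
networks~\cite{goodfellow}, and hence ReLU networks and continuous piecewise
linear (CPWL) functions, from $\R^{n\times T}$ to $\R^{m\times T}$.
For a maxout layer of rank $p\le T$ they use three blocks with $Tmp$ heads of
size two. For a deep network their budget grows linearly with its depth.
For a CPWL function with $N$ linear regions it is of order $mTN^{2nT+1}$.
In each case the architecture does not depend on the accuracy: the hardmax
network is exact, and the softmax network converges as the scale grows.

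We ask how far these budgets can be reduced if the feedforward layers and the
embedding may be as wide as we like. One strategy is to send each token the
$n(T-1)$ input coordinates that it lacks and let its feedforward layers do the
rest. This looks wasteful, because the tokens never share the work. We show
that sharing saves a factor of order $\sqrt T$ for a maxout layer of bounded
rank, and that it saves nothing for a certain ReLU network of polynomial size.

The main results are the following.
\begin{itemize}
\item We construct a ReLU network of size polynomial in $nT$ that no
architecture with $LHk<n(T-1)$ can represent, or approximate to arbitrary
accuracy (Theorem~\ref{thm:main}). The same network works for all feedforward
widths and embedding dimensions. The bound is unconditional and concerns
unmasked attention, hardmax or softmax, with unbounded real weights. It also
holds for a single maxout neuron of large rank.

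\item The threshold is sharp. For all $H$ and $k$, the least depth that
suffices for all CPWL functions lies between $\lceil n(T-1)/(Hk)\rceil$ and
$\lceil n(T-1)/(Hk)\rceil+2$ (Corollary~\ref{cor:depth}).

\item For a maxout layer of bounded rank, the optimal budget is of order
$\min\{\sqrt{nmT},\,nT,\,mT\}$ (Theorems~\ref{thm:layer_up}
and~\ref{thm:layer_low}). It is achieved with the depth and head size used
in~\cite{gyz}.
\end{itemize}

\subsection{Related Works}

\paragraph{Exact representation by feedforward networks.}
ReLU networks of depth logarithmic in the dimension represent all CPWL
functions~\cite{arora}. The depth given there was conjectured to be
optimal~\cite{hertrich}, and the conjecture was refuted in~\cite{bakaev}.
Brunck, Hertrich, Rue{\ss}, Stade and Yehudayoff~\cite{brunck} recently proved
that two hidden layers always suffice; they report concurrent proofs by
Zimmermann and by Tallavarjula and Rastegar. We use this theorem in our upper
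bounds. Our lower bound shows that no such collapse occurs for Transformers
with $Hk$ bounded.

\paragraph{Constructions for Transformers.}
Universal approximation in $L^p$ needs only small attention layers if the depth
or the feedforward width may grow with the accuracy~\cite{yun,kajitsuka}.
Transformers that simulate feedforward networks are built
in~\cite{gyz,approx,subsume}. Collecting the whole input at one token, and
spreading heads over consecutive blocks, are known devices; see, for
example,~\cite{yu,approx}. Theorem~\ref{thm:cpwl_up} combines them
with~\cite{brunck}, and its role is to show that our lower bound is sharp.

\paragraph{Lower bounds for Transformers.}
Many lower bounds concern one attention
layer~\cite{sht23,pnp,koz,hsu,rst}. The closest in spirit is that of Yu et
al.~\cite{yu}. For one layer with bounded weights, they show that too few heads
force the parameter count to grow with the accuracy on retrieval tasks, and
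they conjecture a multi-layer version. Our targets are different, and we do
not settle that conjecture.

For several layers, Sanford, Hsu and Telgarsky~\cite{sht24} obtain logarithmic
depth bounds from a conjecture on parallel computation. Chen, Peng and
Wu~\cite{cpw} prove unconditional bounds for causally masked attention at
finite precision. They also point out that strong bounds for unmasked attention
over a finite alphabet would give new circuit lower bounds. Our inputs are
real, so this obstacle does not apply. Yang, Srebro and Li~\cite{ysl} and
Dooley et al.~\cite{dooley} bound the VC dimension of deep real-valued
Transformers with hardmax and softmax attention, respectively. The resulting
limitations depend on the size of the model, including its feedforward layers.
In Theorem~\ref{thm:main}, the target is fixed first and the feedforward layers
may then be arbitrarily large.

\paragraph{Sources of the techniques.}
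Counting real messages by the rank of a Jacobian goes back to
Abelson~\cite{abelson}. Our argument proceeds round by round, as in lower
bounds for pointer chasing~\cite{nw}. The hard network uses the folding maps
of~\cite{montufar,telgarsky}. Khovanskii's bound~\cite{khovanskii} was applied
to neural networks by Karpinski and Macintyre~\cite{km} and to Transformers
in~\cite{dooley}. The face-counting argument in Lemma~\ref{lem:cubes} is the
classical one behind Vitushkin's covering estimates~\cite{yc}.
Theorem~\ref{thm:layer_up} adapts the two-dimensional block algorithm for
parallel matrix--vector multiplication~\cite{hlp}.

\subsection{Organization of This Paper}
Section~\ref{sec:pre} fixes the notation and the model.
Section~\ref{sec:maxout} treats maxout layers and deep maxout networks, and
contains the main lower bound. Section~\ref{sec:cpwl} deduces the optimal depth
for CPWL functions, and Section~\ref{sec:concl} lists open questions.
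The appendices contain the proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
\begin{itemize}
\item We write $[j]=\{1,\dots,j\}$. Throughout, $T\ge2$ and $D:=nT$.
\item An input $X=(\bm x_1,\dots,\bm x_T)\in\R^{n\times T}$ is identified with
the vector $x\in\R^D$ obtained by stacking its columns. The standard basis of
$\R^D$ is $e_1,\dots,e_D$.
\item For a vector or matrix, $\|\cdot\|$ is the largest absolute value of an
entry. Norms of functions are taken with respect to $\|\cdot\|$.
\item The \emph{cube} with center $y$ and radius $\rho>0$ is
$Q(y,\rho)=\{x:\|x-y\|\le\rho\}$. The input domain is
$\Omega=[-1,1]^{n\times T}$.
\item A function has \emph{constant sign} on a set if it is everywhere
positive, everywhere negative, or everywhere zero there.
\item For a $j\times D$ matrix $J$, we put $\vol(J)=\sqrt{\det(JJ^\top)}$.
\end{itemize}

\subsection{Transformer Networks}
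We use the model of~\cite{gyz}.

\paragraph{Transformer Block.}
A block acts on a state $Z\in\R^{d\times T'}$ by
\begin{align*}
Z'&=Z+\sum_{h=1}^H W_O^hW_V^hZ\,\sigma\bigl[(W_K^hZ)^\top W_Q^hZ\bigr],\\
Z''&=Z'+W_2\,\relu(W_1Z'+\bm b_1\bm 1^\top)+\bm b_2\bm 1^\top .
\end{align*}
Here $W_K^h,W_Q^h,W_V^h\in\R^{k\times d}$, $W_O^h\in\R^{d\times k}$,
$W_1\in\R^{r\times d}$ and $W_2\in\R^{d\times r}$. The map $\sigma$ acts on each
column. It is either the hardmax, which spreads unit mass evenly over the
largest entries, or the softmax $(e^{\lambda a_i}/\sum_je^{\lambda a_j})_i$
with scale $\lambda>0$.

\paragraph{Positional Embedding and Auxiliary Tokens.}
There are $T'\ge T$ tokens, of which the last $T'-T$ carry no input. The
initial state is $A\,(X,\bm 0)+B$, with $A\in\R^{d\times n}$ and
$B\in\R^{d\times T'}$. Unless stated otherwise $T'=T+1$, as in~\cite{gyz}.

\paragraph{Transformer Network.}
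A network applies the embedding, then $L$ blocks, and then a linear readout
$\R^d\to\R^m$ to each of the first $T$ columns. For positive integers
$L,d,k,H,r$, the class $\TFN_{n,m}(L,d,k,H,r)$ consists of all such networks,
with arbitrary real weights, and with hardmax or with softmax of any scale.

\begin{de}[Attainable functions]
A function $f:\R^{n\times T}\to\R^{m\times T}$ is \emph{attainable with
$(L,H,k)$} if there are $d$ and $r$ such that
\[
\inf\bigl\{\|\Net-f\|_{L^\infty(\Omega)}:\Net\in\TFN_{n,m}(L,d,k,H,r)\bigr\}=0 .
\]
\end{de}

Both the hardmax and the softmax statements of the representation theorems
in~\cite{gyz} imply attainability. A lower bound for attainability therefore
limits improvements of both.

\section{The Attention Budget for Maxout Networks}\label{sec:maxout}

A maxout neuron of rank $p$ is the maximum of $p$ affine functions. A
\emph{maxout layer} $\R^{n\times T}\to\R^{m\times T}$ has such a neuron in each
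of its $mT$ entries, and a maxout network is a composition of layers. We start
with one layer. Put
\[
\mu(\nu):=\min\bigl\{\sqrt{n\nu T},\ nT,\ \nu T\bigr\}.
\]

\begin{thm}[Upper Bound for a Maxout Layer]\label{thm:layer_up}
Let $f:\R^{n\times T}\to\R^{m\times T}$ be a maxout layer of rank $p\ge1$.
There is a hardmax Transformer with
\[
L=3,\qquad k=2,\qquad H\le4\mu(mp)
\]
that equals $f$ on $\Omega$. Its softmax version converges to $f$ uniformly on
$\Omega$ as $\lambda\to\infty$.
\end{thm}

\begin{thm}[Lower Bound for a Maxout Layer]\label{thm:layer_low}
Let $p\ge1$. For almost every choice of weights of a rank-$p$ maxout layer
$f:\R^{n\times T}\to\R^{m\times T}$ there is $c>0$ with the following property.
If $LHk\le\mu(m)/12$, then for all $d,r$ and all
$\Net\in\TFN_{n,m}(L,d,k,H,r)$,
\[
\|\Net-f\|_{L^\infty(\Omega)}\ge c\,r^{-L}.
\]
\end{thm}

\begin{remark}
For fixed $n,m,p$, the $Tmp$ heads in~\cite[Theorem~3.1]{gyz} can thus be
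reduced to order $\sqrt T$, and no further. For bounded $p$, our construction
has $O(T^2nm)$ nonzero parameters, the same order as in~\cite{gyz}.
\end{remark}

For deep networks the saving disappears. The example is a piecewise linear
form of Gaussian elimination.

\begin{de}[Folding network]\label{de:fold}
Let $b\ge1$ be an integer. Load the input into registers $x_1,\dots,x_D$ and
run stages $j=1,\dots,D-1$. Stage $j$ performs, for $q=1,\dots,b$ in turn,
\[
x_i\leftarrow\bigl|x_i-2^{-q}x_j\bigr|\qquad\text{for all } i>j .
\]
Let $z_1,\dots,z_S$, where $S=bD(D-1)/2$, be the absolute values so computed,
in order, viewed as functions of the input. Put
\[
g_b:=z_S,\qquad h_b:=\sum_{l=1}^S4^{S-l}z_l .
\]
\end{de}

The function $g_b$ is the last output of a rank-$2$ maxout network of width
$nT$ and depth $b(nT-1)$. It is also computed by a ReLU network of the same
depth and twice the width. The function $h_b$ is a single maxout neuron:

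\begin{lem}\label{lem:convex}
The function $h_b$ is the maximum of at most $2^S$ linear functions.
\end{lem}

\begin{thm}[Lower Bound for Deep Maxout Networks]\label{thm:main}
There is an absolute constant $C_0$ such that the following holds. Let
$T'\ge T\ge2$ and $b\ge C_0(nTT')^4$, and let
$f:\R^{n\times T}\to\R^{m\times T}$ be a continuous function with $g_b$ or
$h_b$ as one of its entries. There are $c,C>0$, depending only on $n,T,T',b$,
such that for all $L,d,k,H,r$ and all $\Net\in\TFN_{n,m}(L,d,k,H,r)$:
\begin{enumerate}
\item[(i)] if $LHk<n(T-1)$, then $\|\Net-f\|_{L^\infty(\Omega)}\ge e^{-Cr}$ and
$\|\Net-f\|_{L^1(\Omega)}\ge e^{-Cr}$;
\item[(ii)] if $L(Hk+1)<n(T-1)$, then
$\|\Net-f\|_{L^\infty(\Omega)}\ge c\,r^{-L}$.
\end{enumerate}
In particular, $f$ is not attainable with $(L,H,k)$ when $LHk<n(T-1)$.
\end{thm}

\paragraph{Proof Sketch.}
Each token observes $n+LHk\le D-1$ numbers, namely its own input and what
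attention delivers. We follow these observations one at a time. We build
subspaces $V_1\subset V_2\subset\cdots$ with $\dim V_j=j$, and nested cubes
$Q_j$ centered on $V_j$.

\paragraph{Step 1: Freezing the ReLUs near a subspace.}
We choose $V_j$ transversal to the level sets of the first $j$ observations of
every token. Any nearby input then looks, to any given token, like some point
of $V_j$. Hence a ReLU whose argument has constant sign on a piece of $V_j$ has
constant sign on a full-dimensional cube centered on $V_j$. This handles any
number of ReLUs without using another dimension.

\paragraph{Step 2: Keeping the directions simple.}
Once the earlier ReLUs are frozen, the next observation is an analytic function
whose complexity does not depend on $d$ or $r$. We can therefore extend $V_j$
by a direction with only $b$ binary digits per entry.

\paragraph{Step 3: Finding a kink.}
Stage $j$ of the folding network recognizes the $j$-th direction and subtracts
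it. So $g_b$ and $h_b$ have a kink along the hyperplane $V_{D-1}$, inside a cube
on which the Transformer is smooth. We also arrange that the third derivative
of the Transformer across the kink has constant sign. This prevents softmax
from imitating the kink.

\begin{remark}
The target has size polynomial in $nT$ whenever $T'$ is polynomial in $nT$.
Thus polynomially many auxiliary tokens do not lower the threshold.
\end{remark}

\begin{remark}
The $L^1$ gap must tend to zero as $r\to\infty$, already for $L=2$ and $H=k=1$,
by the quantization method of~\cite{yun,kajitsuka}. Off a set of small measure,
the first feedforward layer turns the input coordinates into distinct digits of
an integer, one head adds them, and the second feedforward layer looks up the
value. Theorems~\ref{thm:main} and~\ref{thm:cpwl_up} locate the budget at which
a finite width starts to suffice for every accuracy. We have not tried to
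optimize $c$ and $C$, and the gaps that we obtain are numerically tiny.
\end{remark}

\section{The Optimal Depth for Continuous Piecewise Linear Functions}
\label{sec:cpwl}

A map between Euclidean spaces is \emph{CPWL} if it is continuous and is affine
on each member of a finite cover of its domain by polyhedra. We use the
following recent theorem.

\begin{lem}[{\cite[Theorem~1]{brunck}}]\label{lem:two}
Every CPWL function $\R^j\to\R$ is computed exactly by a ReLU network with two
hidden layers.
\end{lem}

\begin{thm}[Upper Bound for CPWL Functions]\label{thm:cpwl_up}
Let $H,k\ge1$ and let $f:\R^{n\times T}\to\R^{m\times T}$ be CPWL. There is a
Transformer with $H$ heads of size $k$ and
\[
L=\Bigl\lceil\frac{n(T-1)}{Hk}\Bigr\rceil+2
\]
that equals $f$ on $\Omega$, with hardmax and with softmax of every scale.
\end{thm}

Since $g_b$ and $h_b$ are CPWL, Theorems~\ref{thm:main} and~\ref{thm:cpwl_up}
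give the following.

\begin{coro}[Optimal Depth]\label{cor:depth}
Let $L^*$ be the least $L$ such that every CPWL function
$\R^{n\times T}\to\R^{m\times T}$ is attainable with $(L,H,k)$. Then
\[
\Bigl\lceil\frac{n(T-1)}{Hk}\Bigr\rceil\le L^*\le
\Bigl\lceil\frac{n(T-1)}{Hk}\Bigr\rceil+2 .
\]
The same bounds hold if exact representation is required, if only one type of
attention is allowed, or if the targets are restricted to maxout layers of
arbitrary rank.
\end{coro}

\begin{remark}
The budget in~\cite[Theorem~4.2]{gyz} grows with the number $N$ of linear
regions, while $d$ and $r$ stay bounded. Theorem~\ref{thm:cpwl_up} moves all of
this growth into $d$ and $r$. By Lemma~\ref{lem:convex} and
Theorem~\ref{thm:main}, a budget of $n(T-1)$ is still needed once $\log N$
exceeds a fixed polynomial in $nT$. For $N=1$ the optimal budget is of order
$\mu(m)$, by Theorems~\ref{thm:layer_up} and~\ref{thm:layer_low}.
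\end{remark}

\section{Conclusions}\label{sec:concl}
When feedforward computation is free, the attention budget needed for CPWL
functions is $n(T-1)$, up to the budget of two blocks. One ReLU network of
polynomial size already requires it. A maxout layer of bounded rank requires
only order $\sqrt T$ for fixed token dimensions.

We have not determined how the budget passes from one regime to the other as
the rank or the depth of the target grows. In particular, the dependence on $p$
in Theorem~\ref{thm:layer_up} need not be optimal. It is also open whether the
gap $e^{-Cr}$ in Theorem~\ref{thm:main}(i) can be made polynomial in $1/r$, and
which of the three possible values $L^*$ takes.

\begin{appendices}

\section{Proofs of Lemma~\ref{lem:convex} and Theorem~\ref{thm:main}}

\subsection{The folding network}

\noindent{\bf Proof of Lemma~\ref{lem:convex}.}
Put $\chi_0=0$ and $\chi_l=4\chi_{l-1}+z_l$, so that $\chi_S=h_b$. We show by
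induction that $\chi_l$ and all $\chi_l\pm z_{l'}$ with $l'\le l$ are convex.

Write $z_l=|w-2^{-q}w'|$, where $w,w'$ are inputs or earlier neurons. By
induction, both functions $2\chi_{l-1}\pm(w-2^{-q}w')$ are convex. So is their
maximum $\pi:=2\chi_{l-1}+z_l$. The induction step now follows from
\[
\chi_l=\pi+2\chi_{l-1},\qquad \chi_l+z_l=2\pi,\qquad \chi_l-z_l=4\chi_{l-1},
\]
and $\chi_l\pm z_{l'}=\pi+\chi_{l-1}+(\chi_{l-1}\pm z_{l'})$ for $l'<l$.

Each choice of signs for the $S$ absolute values gives one linear function, so
$h_b$ has at most $2^S$ linear pieces. A convex CPWL function is the maximum of
its pieces.
\eop

A \emph{$j$-direction} is a vector $v\in\R^D$ whose first $j-1$ entries are
$0$, whose $j$-th entry is $1$, and whose remaining entries, called
\emph{free}, lie in $[0,1]$. Let
\[
G_q=\{1,3,\dots,2^q-1\}/2^q=\{2^{-1}\pm2^{-2}\pm\dots\pm2^{-q}\}.
\]
A direction is \emph{dyadic} if its free entries lie in $G_b$.

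Given a $j$-direction $v_j$ for $j=1,2,\dots$, put $V_0=\{0\}$, $R_0=I$ and
\[
V_j=\mathrm{span}(v_1,\dots,v_j),\qquad s_j(x)=(R_{j-1}x)_j,\qquad
R_jx=R_{j-1}x-s_j(x)v_j .
\]
Then $R_j$ is the projection along $V_j$ onto
$\mathrm{span}(e_{j+1},\dots,e_D)$, and $\|R_jx\|\le2^j\|x\|$. Define the cone
\[
K_j=\bigl\{x:\ s_j(x)>0,\ \|R_jx\|\le2^{-b}s_j(x)\bigr\}.
\]

\begin{lem}\label{lem:kink}
Let $v_1,\dots,v_{D-1}$ be dyadic. On $K_1\cap\dots\cap K_{D-1}$ we have
$g_b(x)=|(R_{D-1}x)_D|$, and $h_b-g_b$ is linear.
\end{lem}

\prf
For finite $A\subset[0,\infty)$ we have
$\dist(|w-a|,A)=\dist(w,(a+A)\cup(a-A))$. Consequently, if register $j$ holds
$s>0$, the first $q$ folds of stage $j$ turn a value $w$ into
$s\,\dist(w/s,G_q)$.

We claim that at the start of stage $j$, each register $i\ge j$ holds
$(R_{j-1}x)_i$. This is clear for $j=1$. Assume it for $j$. Then register $j$
holds $s=s_j(x)$, and register $i>j$ holds $w=s\,(v_j)_i+(R_jx)_i$. Since
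$x\in K_j$, the ratio $w/s$ lies in the interval of radius $2^{-b}$ around
$(v_j)_i\in G_b$. On this interval $\dist(\cdot,G_q)$ is affine for $q<b$, and
$\dist(\cdot,G_b)$ is the distance to the center. So the first $b-1$ folds
produce linear functions of $x$, and the last produces $|(R_jx)_i|$.

If $j<D-1$, then $(R_jx)_i=s_{j+1}(x)(v_{j+1})_i+(R_{j+1}x)_i\ge0$, because
$(v_{j+1})_i\ge2^{-b}$ and $x\in K_{j+1}$. This proves the claim for $j+1$. It
also shows that every neuron except the last is linear.
\eop

\subsection{Tame functions}

A function $\phi:\R^i\to\R$ is \emph{$\Gamma$-tame} if it is real analytic and
its zero set meets every affine subspace in at most $\Gamma$ connected
components. Composition with an injective affine map preserves this property.

\begin{lem}[Khovanskii~\cite{khovanskii}; see {\cite[Section~3]{gv}}]
\label{lem:khov}
There is an absolute constant $C_1$ such that, for $q\ge2$, the common zero set
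in $\R^q$ of finitely many real polynomials of degree at most $q$ in
$w_1,\dots,w_q,e^{w_1},\dots,e^{w_q}$ has at most $2^{C_1q^2}$ connected
components.
\end{lem}

Say that $\phi$ has \emph{complexity at most $q$} if it occurs in a list of at
most $q$ functions of the following form. The list starts with the coordinates.
Each further term is a real polynomial of degree at most $q$ in earlier terms,
the exponential of an earlier term, or the reciprocal of an earlier term that
vanishes nowhere.

Such a function is $2^{C_1q^2}$-tame. Indeed, introduce one variable for each
term and one defining equation for each term after the coordinates. Add the
equation $\phi=0$ and the equations of an affine subspace. The solution set is
homeomorphic to the corresponding section of the zero set, and
Lemma~\ref{lem:khov} applies.

The next lemma finds cubes that avoid the zeros of many tame functions. In
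part~(b) the radius is a fixed fraction of the distance to a given hyperplane,
however many functions there are. This is what makes $b$ independent of $r$.

\begin{lem}\label{lem:cubes}
Let $i,M,\Gamma\ge1$, let $\phi_1,\dots,\phi_M:\R^i\to\R$ be $\Gamma$-tame, and
put $\Lambda=6^iM\Gamma$. Then $[-1,1]^i$ contains a cube of each of the
following kinds on which every $\phi_l$ has constant sign:
\begin{enumerate}
\item[(a)] a cube of radius $1/(2\Lambda)$;
\item[(b)] a cube of radius $\tau/2$ whose center has last coordinate $\tau$,
for some $\tau\ge9^{-\Lambda}$.
\end{enumerate}
\end{lem}

\prf
Discard the functions that vanish identically. The zero set $Y$ of any other
$\phi_l$ has measure zero. We show that a random cube misses all these zero
sets with positive probability.

In both cases below, the vertices of the cube have absolutely continuous
distributions, so almost surely none lies in $Y$. If the cube still meets $Y$,
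take a face $F$ of least dimension that does, the cube itself counting as a
face. Then $\dim F\ge1$, and $Y$ meets $F$ but not its relative boundary. Call
such a face \emph{bad}. A bad face contains a whole component of
$Y\cap\mathrm{aff}\,F$, and there are at most $\Gamma$ components.

(a) Choose the center uniformly in $[-\frac12,\frac12]^i$. Fix one of the at
most $3^i$ faces of positive dimension, and a coordinate direction parallel to
it. Condition on the other coordinates of the center. This fixes the affine
hull of the face. The face contains a given component with probability at most
its side length $1/\Lambda$. So it is bad with probability at most
$\Gamma/\Lambda$, and the total failure probability is at most
$3^iM\Gamma/\Lambda\le\frac12$.

(b) Choose the first $i-1$ coordinates of the center uniformly in
$[-\frac12,\frac12]^{i-1}$. Independently, let $\tau=3^{-\theta}$ with $\theta$
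uniform in $[\Lambda,2\Lambda]$. The side length is $\tau\le1/\Lambda$. As
in~(a), a face parallel to one of the first $i-1$ directions is bad with
probability at most $\Gamma/\Lambda$.

The remaining faces are edges $\{w\}\times[\tau/2,3\tau/2]$. For such an edge,
the pair $(w,\theta)$ has density at most $1/\Lambda$, and $w\in[-1,1]^{i-1}$.
For fixed $w$, a given point of the line $\{w\}\times\R$ lies on the edge only
for $\theta$ in an interval of length $1$. So the edge is bad with probability
at most $2^{i-1}\Gamma/\Lambda$. The total failure probability is at most
$3^iM2^{i-1}\Gamma/\Lambda=\frac12$.
\eop

\subsection{Transversality}

Let $J$ be an $i\times D$ matrix and $U$ a $D\times i$ matrix, where
$1\le i<D$. For $0<\gamma\le1$, call $J$ \emph{$\gamma$-transversal to $U$} if
\[
|\det(JU)|>\gamma\,\vol(J).
\]
This implies that $JU$ is invertible. If one column of $U$ is an arbitrary
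vector $h$ and the other columns lie in $[0,1]^D$, then the Cauchy--Binet
formula and the Cauchy--Schwarz and Hadamard inequalities give
\begin{equation}\label{eq:had}
|\det(JU)|\le D^{D/2}\,\|h\|\,\vol(J).
\end{equation}

\begin{lem}\label{lem:flow}
Let $U\in[0,1]^{D\times i}$. Suppose that, at every point of $Q(z,2D\omega)$, a
smooth matrix field $J$ is $\gamma$-transversal to $U$ and its row space
contains the gradient of a smooth function $\zeta$. If $\zeta$ has constant
sign on $z+U[-\omega,\omega]^i$, then it has constant sign on
$Q(z,\gamma D^{-D/2}\omega)$.
\end{lem}

\prf
Let $\|h\|\le\gamma D^{-D/2}\omega$. Consider the differential equation
\[
x(\theta)=z+(1-\theta)h+Ua(\theta),\qquad
a'(\theta)=\bigl(J(x(\theta))U\bigr)^{-1}J(x(\theta))h,\qquad a(0)=0 .
\]
While $x(\theta)\in Q(z,2D\omega)$, Cramer's rule and~\eqref{eq:had} give
$\|a'(\theta)\|\le\omega$. Hence $\|x(\theta)-z\|\le(i+1)\omega\le D\omega$ for
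$0\le\theta\le1$, and the solution exists on $[0,1]$. We have
$J(x(\theta))x'(\theta)=0$, so $\zeta$ is constant along the path. Thus
$\zeta(z+h)=\zeta(z+Ua(1))$, where $\|a(1)\|\le\omega$.
\eop

Let $\mathcal U_i$ be the set of $i$-directions whose free entries lie in
$\{\frac14+\frac{l}{4T'}:l\in[2T']\}\subset(\frac14,\frac34]$. It has at most
$(2T')^D$ elements. Put $\kappa=2^{-D-5}/(DT')$.

\begin{lem}\label{lem:extend}
Let $2\le i<D$, and let $U$ have $i-1$ columns, the $l$-th being an
$l$-direction. For $t\in[T']$, let $J_t^+$ be an $i\times D$ matrix of rank $i$
whose first $i-1$ rows form a matrix $J_t$ that is $\gamma$-transversal to $U$.
Then there is $w\in\mathcal U_i$ such that every $J_t^+$ is
$\kappa\gamma$-transversal to $[U,w]$.
\end{lem}

\prf
Fix $t$. Subtract a combination of the rows of $J_t$ from the last row of
$J_t^+$ to obtain a row vector $\alpha\ne0$ with $\alpha U=0$. Then
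\[
\det(J_t^+[U,w])=\det(J_tU)\cdot\alpha w,\qquad
\vol(J_t^+)\le\vol(J_t)\,\|\alpha\|_1 .
\]
Put $\alpha_*=\sum_{l\ge i}|\alpha_l|$. Let $R_{i-1}$ be the projection
defined by the columns of $U$. Since $\alpha=\alpha R_{i-1}$, we have
$\|\alpha\|_1\le2^D\alpha_*$. So it suffices to achieve
\begin{equation}\label{eq:alpha}
|\alpha w|\ge\alpha_*/(32DT').
\end{equation}

Choose $w\in\mathcal U_i$ uniformly. If $|\alpha_l|<\alpha_*/(4D)$ for all
$l>i$, then $|\alpha w|\ge\alpha_*/2$ for every $w$. Otherwise take $l>i$ with
$|\alpha_l|\ge\alpha_*/(4D)$, and condition on the other entries of $w$. The
$2T'$ possible values of $\alpha w$ are at least $\alpha_*/(16DT')$ apart, so at
most one violates~\eqref{eq:alpha}. A union bound over $t$ completes the proof.
\eop

\subsection{What a token observes}

Fix a Transformer with $LHk<D$. We attach three kinds of functions of the input
to it.
\begin{itemize}
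\item The \emph{observations} of token $t$ are, first, the $n$ coordinates of
$\bm x_t$ (zeros for an auxiliary token). Each block then supplies $Hk$ more,
namely the entries in column $t$ of the matrices
$W_V^hZ\,\sigma[(W_K^hZ)^\top W_Q^hZ]$, $h\in[H]$.
\item The \emph{comparisons} of a block are the differences between two entries
in the same column of a score matrix $(W_K^hZ)^\top W_Q^hZ$. There are at most
$DT'^3$ of them.
\item The \emph{tests} of a block are the $rT'$ arguments of its ReLUs. Each
test belongs to one token.
\end{itemize}

\begin{lem}\label{lem:local}
There is $\Gamma=2^{O((DT')^4)}$, depending only on $D$ and $T'$, with the
following property. Stop the computation after the embedding or after any
layer. Let $Q$ be a cube on which all tests and comparisons met so far have
constant sign. Then:
\begin{enumerate}
\item[(a)] On $Q$, the state of each token is an affine function of the
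observations that it has made so far.
\item[(b)] These observations agree on $Q$ with analytic functions on $\R^D$.
Every polynomial of degree at most $2D$ in these functions and their first
partial derivatives is $\Gamma$-tame. So is the third derivative
$\partial_D^3$ of every linear combination of these functions.
\end{enumerate}
\end{lem}

\prf
The embedding is affine in the token's input. An attention layer adds a linear
function of the new observations. A feedforward layer whose tests have constant
sign acts affinely on each token. This proves~(a).

By~(a), each score is a quadratic polynomial in earlier observations, and each
entry of a value vector is affine in them. For hardmax, the attention weights
are constant on $Q$, so the new observations are affine in earlier ones. For
softmax, each head needs $T'^2$ scaled scores, their exponentials, $T'$ column
sums and their reciprocals. Each new observation is then a cubic polynomial in
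earlier terms.

Hence all observations occur in one list of $O(DT'^2)$ terms, in which the
polynomials have degree at most $3$. The values of $d$, $r$, $\lambda$ and the
weights affect only the coefficients. Adjoining the derivatives of all terms
with respect to one variable at most doubles the length, and keeps the degrees
at most $3$. Adjoining all first derivatives gives $O(D^2T'^2)$ terms. So every
function in~(b) has complexity $O(D^2T'^2)$.
\eop

An analytic function on $\R^D$ is determined by its values on a cube. We
therefore identify observations, tests and comparisons with their analytic
formulas on the current cube whenever Lemma~\ref{lem:local} applies.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Schedule.}
In case~(i), list the $n+LHk\le D-1$ observations of each token in order, and
say that the tests of block $\ell$ are \emph{due at step} $n+\ell Hk$.
In case~(ii), insert a zero observation after those of each block, and let the
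tests of block $\ell$ be due at step $n+\ell(Hk+1)\le D-1$.
In both cases, append zeros so that token $t$ has exactly $D-1$ observations
$\phi_{t,1},\dots,\phi_{t,D-1}$.

\paragraph{Constants.}
Take $\Gamma$ from Lemma~\ref{lem:local}, and put
\begin{gather*}
\gamma_j=\tfrac14(\kappa/2)^j,\qquad \eta=2^{-D-3}D^{-D/2}\gamma_D,\\
M_0=DT'^3+2T'(2T')^D,\qquad \delta=\eta\,(2\cdot6^DM_0\Gamma)^{-2}.
\end{gather*}
Then $\log(1/\delta)=O((DT')^4)$. Choose $C_0$ so that the hypothesis on $b$
implies
\begin{equation}\label{eq:b}
2^{-b}\le\delta/4 .
\end{equation}

\paragraph{Inductive claim.}
We construct dyadic directions $v_1,\dots,v_{D-1}$ and cubes
$Q_j=Q(y_j,\rho_j)$ with $\Omega=Q_0\supset Q_1\supset\dots\supset Q_{D-1}$.
For $0\le j\le D-1$ they satisfy:
\begin{enumerate}
\item[(I1)] $y_j\in V_j$, and $Q_j\subset K_j$ if $j\ge1$.
\end{enumerate}
For $0\le j\le D-2$ they also satisfy:
\begin{enumerate}
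\item[(I2)] The tests due at steps $\le j$ have constant sign on $Q_j$. So do
the comparisons of every block that supplies an observation of index $\le j+1$.
\item[(I3)] There is a provisional direction $u\in\mathcal U_{j+1}$, and for
each token $t$ there is a list $\psi_{t,1},\dots,\psi_{t,j+1}$, each member of
which is a coordinate function or an observation of index $\le j+1$, with the
following property. Let $J_t^i$ be the Jacobian of
$(\psi_{t,1},\dots,\psi_{t,i})$, and let $U^i$ consist of the first $i$ columns
of $[v_1,\dots,v_j,u]$. For all $i\le j+1$ and at every point of $Q_j$, the
matrix $J_t^i$ is $\gamma_j$-transversal to $U^i$, and its row space contains
the gradients of $\phi_{t,1},\dots,\phi_{t,i}$.
\end{enumerate}

\paragraph{Base Case ($j=0$).}
Take $y_0=0$, $\rho_0=1$ and any $u\in\mathcal U_1$. Condition~(I2) is empty.
Let $\psi_{t,1}$ be the coordinate function $\phi_{t,1}$ if $t\le T$, and $x_1$
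otherwise. All entries of $u$ exceed $\frac14$, so~(I3) holds.

\paragraph{Inductive Step.}
Assume the claim for some $j\le D-2$.

\medskip\noindent
\textit{Step 1: Freezing the tests.}
We find $y'\in V_j$ and $\tau>0$ such that, for $z=y'+\tau u$, the cube
\[
Q':=Q(z,\eta\tau)
\]
lies in $Q_j$ and the tests due at step $j+1$ have constant sign on it. Put
$\rho'=\rho_j/(4D)$ and $\Lambda=6^DrT'\Gamma$. If no tests are due, take
$y'=y_j$ and $\tau=\rho'$.

Suppose that tests are due, and consider case~(i). By~(I2) and
Lemma~\ref{lem:local}, a test $\zeta$ of token $t$ is, on $Q_j$, an affine
function of $\phi_{t,1},\dots,\phi_{t,j+1}$. So it is $\Gamma$-tame, and by~(I3)
its gradient lies in the row space of $J_t^{j+1}$. Apply
Lemma~\ref{lem:cubes}(b) to the $rT'$ functions
\[
a\mapsto\zeta(y_j+\rho'U^{j+1}a),\qquad a\in\R^{j+1}.
\]
We obtain $z=y'+\tau u$ with $y'\in V_j$, $\|z-y_j\|\le\rho_j/4$ and
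$9^{-\Lambda}\rho'\le\tau\le\rho'$, such that every test has constant sign on
$z+U^{j+1}[-\tau/2,\tau/2]^{j+1}$. Since $Q(z,D\tau)\subset Q_j$,
Lemma~\ref{lem:flow} applies with $\omega=\tau/2$. It gives constant signs on
$Q'$.

In case~(ii), the tests are affine in $\phi_{t,1},\dots,\phi_{t,j}$ alone, and
$j\ge1$. Apply Lemma~\ref{lem:cubes}(a) to the functions
$a\mapsto\zeta(y_j+\rho'U^ja)$ on $\R^j$. With $\omega=\rho'/(2\Lambda)$, we
obtain $y'\in V_j$ with $\|y'-y_j\|\le\rho_j/4$ such that every test has
constant sign on $y'+U^j[-\omega,\omega]^j$. By Lemma~\ref{lem:flow}, applied
with $J_t^j$, the signs are constant on $Q(y',\eta\omega)\subset Q_j$. This cube
contains $Q'$ if we take $\tau=\eta\omega/2$.

\medskip\noindent
\textit{Step 2: Preparing the next observation.}
We apply Lemma~\ref{lem:cubes}(a) inside $Q'$ at most twice, each time to at
most $M_0$ functions. All of them are $\Gamma$-tame by Lemma~\ref{lem:local}.
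After shrinking if necessary, the result is a cube
$Q''=Q(z'',\delta\tau)\subset Q'$.

Suppose first that $j=D-2$. Then all tests and comparisons of the network have
constant sign on $Q'$. Let $F$ be the output entry that corresponds to the entry
$g_b$ or $h_b$ of $f$. On $Q'$ it is affine in the observations. Choose $Q''$ so
that
\begin{equation}\label{eq:third}
\partial_D^3F\ \text{ has constant sign on } Q'' .
\end{equation}

Suppose now that $j<D-2$. If a block supplies observation $j+2$, use the first
application to make the signs of its comparisons constant. Each $\phi_{t,j+2}$
is now analytic. If the Jacobian of
$(\psi_{t,1},\dots,\psi_{t,j+1},\phi_{t,j+2})$ has rank $j+2$ somewhere in
$\R^D$, put $\psi_{t,j+2}=\phi_{t,j+2}$. If not, the gradient of $\phi_{t,j+2}$
lies in the row space of $J_t^{j+1}$ throughout $Q_j$, where that matrix has
full rank. In this case let $\psi_{t,j+2}$ be a coordinate function that raises
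the rank at $y_j$. Either way, $\vol(J_t^{j+2})$ does not vanish identically, and
the row space of $J_t^{j+2}$ contains the gradients of
$\phi_{t,1},\dots,\phi_{t,j+2}$.

Use the second application to make the signs of
\begin{equation}\label{eq:signs}
\vol(J_t^{j+2})^2\quad\text{and}\quad
\det\bigl(J_t^{j+2}[U^{j+1},w]\bigr)^2-(\kappa\gamma_j)^2\vol(J_t^{j+2})^2
\end{equation}
constant on $Q''$, for all $t\in[T']$ and $w\in\mathcal U_{j+2}$. The first
function is analytic and not identically zero, so it is positive on $Q''$. By
Lemma~\ref{lem:extend}, there is $w\in\mathcal U_{j+2}$ such that every
$J_t^{j+2}$ is $\kappa\gamma_j$-transversal to $[U^{j+1},w]$ at the point $z''$.
Since the signs in~\eqref{eq:signs} are constant, this holds throughout $Q''$.
We take $w$ as the next provisional direction.

\medskip\noindent
\textit{Step 3: Rounding the direction.}
We have $R_jz''=\tau u+\varepsilon$, where $\varepsilon=R_j(z''-z)$ satisfies
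$\|\varepsilon\|\le2^D\eta\tau\le\tau/2$. Put
$\tau'=\tau+\varepsilon_{j+1}\in[\tau/2,2\tau]$ and $u'=R_jz''/\tau'$. Then
\[
\|u'-u\|=\|\varepsilon-\varepsilon_{j+1}u\|/\tau'\le2^{D+2}\eta\le\tfrac14 ,
\]
so $u'$ is a $(j+1)$-direction. Let $v_{j+1}$ be a dyadic $(j+1)$-direction with
$\|v_{j+1}-u'\|\le2^{-b}$. Define
\begin{equation}\label{eq:rho}
y_{j+1}=z''+\tau'(v_{j+1}-u'),\qquad \rho_{j+1}=2^{-b-D-2}\tau .
\end{equation}
By~\eqref{eq:b}, both $\|y_{j+1}-z''\|$ and $\rho_{j+1}$ are at most
$\delta\tau/2$. Hence $Q_{j+1}\subset Q''$.

Since $R_jy_{j+1}=\tau'v_{j+1}$, we have $y_{j+1}\in V_{j+1}$. For
$x\in Q_{j+1}$,
\[
s_{j+1}(x)\ge\tau'-2^D\rho_{j+1}\ge\tau/4,\qquad
\|R_{j+1}x\|\le2^D\rho_{j+1}=2^{-b}\tau/4 .
\]
So $Q_{j+1}\subset K_{j+1}$, which proves~(I1).

If $j<D-2$, then~(I2) follows from Steps~1 and~2. For~(I3), it remains to
replace the column $u$ by $v_{j+1}$. We have $\|v_{j+1}-u\|\le2^{D+3}\eta$.
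By~\eqref{eq:had}, the replacement changes each determinant by at most
$\gamma_D\vol(J_t^i)$. Before the replacement, every $J_t^i$ with $i\le j+2$ was
$\kappa\gamma_j$-transversal on $Q''$. Since
$\kappa\gamma_j-\gamma_D\ge\gamma_{j+1}$, condition~(I3) follows. This completes
the induction.

\paragraph{The error bound.}
Write $y=y_{D-1}$ and $\rho=\rho_{D-1}$. Tests are due at exactly $L$ steps, and
$L<D$. By Step~1 and~\eqref{eq:rho}, there are $c',C'>0$ depending only on
$D,T',b$ such that
\begin{equation}\label{eq:radius}
\rho\ge e^{-C'r}\ \text{ in case (i)},\qquad
\rho\ge c'r^{-L}\ \text{ in case (ii)}.
\end{equation}

Let $g$ be the entry $g_b$ or $h_b$ of $f$, and put $\xi(x)=(R_{D-1}x)_D$. Then
$\xi(y)=0$ and $\xi(e_D)=1$. By~(I1) and Lemma~\ref{lem:kink}, $g-|\xi|$ is
linear on $Q_{D-1}$.

Put $a=\rho/3$, and let $x\in Q(y,2^{-D-2}a)$. Then $|\xi(x)|\le a/4$, and the
five points $x+iae_D$ with $|i|\le2$ lie in $Q_{D-1}$. The third differences of
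$g$ on the first four and on the last four of these points are, respectively,
\[
2a-\xi(x)-3|\xi(x)|\ge a\qquad\text{and}\qquad -2a-\xi(x)+3|\xi(x)|\le-a .
\]
By~\eqref{eq:third}, the two third differences of $F$ have the same sign. So one
of the two third differences of $F-g$ has absolute value at least $a$, and
\[
3\sum_{i=-2}^{2}\bigl|(F-g)(x+iae_D)\bigr|\ge a .
\]
This holds for all $x$ in a cube of volume $(2^{-D-1}a)^D$. Therefore
\[
\|F-g\|_{L^\infty(\Omega)}\ge\frac a{15},\qquad
\|F-g\|_{L^1(\Omega)}\ge\frac a{15}\,(2^{-D-1}a)^D .
\]
Together with~\eqref{eq:radius}, this proves the theorem.
\eop

\section{Proof of Theorem~\ref{thm:layer_low}}

We use two standard facts. The real field with the exponential function is
o-minimal~\cite{wilkie}. In an o-minimal structure on the real field, the image
of $\R^P$ under a definable map has dimension at most $P$, and so does its
closure~\cite[Chapter~4]{vdd}. In particular, that closure has measure zero if
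the target space has dimension greater than $P$.

Only finitely many triples $(L,H,k)$ satisfy $\beta:=LHk\le\mu(m)/12$, so we may
fix one. Note that $\beta<D$.

\paragraph{A small set of matrices.}
Suppose that all tests and comparisons of a network $\Net$ have constant sign on
a cube $Q(y,\rho)$. Let $\widehat W\in\R^{mT\times nT}$ have the columns
\[
\bigl(\Net(y+\rho e_i)-\Net(y)\bigr)/\rho,\qquad i\in[D].
\]
Use the rescaled input $(x-y)/\rho$ in place of $x$. This changes the first $n$
observations of each token by an invertible affine map.

By Lemma~\ref{lem:local}(a), the query, key and value entries of a token are
affine functions of its earlier observations. There are $3\beta$ such entries
per token, each with at most $n+\beta$ coefficients. The softmax scale can be
absorbed into the queries. For hardmax, the attention matrices are constant and
belong to a finite set. Each of the $mT$ outputs is affine in $n+\beta$
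observations. Its constant term cancels in $\widehat W$, and the factor $1/\rho$
can be absorbed into its other coefficients.

Thus $\widehat W$ lies in the image of one of finitely many definable maps on
$\R^P$, where
\[
P=3(T+1)\beta(n+\beta)+Tm(n+\beta).
\]
These maps do not depend on $d,r,y,\rho$. The assumption on $\beta$ gives
$\beta^2\le nmT/144$ and $n\beta,\,m\beta\le nmT/12$. Since $T\ge2$,
\[
\frac PT\le\frac92\beta^2+\frac92n\beta+m\beta+mn
\le\Bigl(\frac{47}{96}+\frac12\Bigr)nmT<nmT .
\]
So the closure $\Sigma\subset\R^{mT\times nT}$ of the union of the images has
measure zero.

\paragraph{The error bound.}
Choosing one of the $p$ affine functions in each neuron of $f$ gives an affine
map. For almost all weights, none of these finitely many maps has its linear
part in $\Sigma$. Fix such an $f$ and a cube in $\Omega$ on which it is affine,
with linear part $W\notin\Sigma$.

Given $\Net$, go through its blocks in order. In each block, apply
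Lemma~\ref{lem:cubes}(a) first to the comparisons and then to the tests, which
are tame by Lemma~\ref{lem:local}. We obtain a subcube $Q(y,\rho)$ on which all
signs are constant, with $\rho\ge c'r^{-L}$ for some $c'>0$ independent of $d$,
$r$ and $\Net$. On this cube $\Net$ is continuous, so
\[
0<\dist(W,\Sigma)\le\|W-\widehat W\|\le2\|\Net-f\|_{L^\infty(\Omega)}/\rho .
\]
This proves the theorem.
\eop

\section{Proofs of Theorems~\ref{thm:layer_up} and~\ref{thm:cpwl_up}}

As in~\cite{gyz}, we include the rows of the identity matrix $I_{T'}$ in the
embedding. Every layer writes its results into unused rows, so the input and
these position rows are never changed. An attention layer is switched off by
setting $W_O^h=0$.

\begin{lem}\label{lem:tokenwise}
Suppose that the states range over a bounded set. One feedforward layer can
write at each position $t$ any affine function of the state of token $t$. Two
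successive feedforward layers can write any CPWL function of that state. In both
cases the function may depend on $t$.
\end{lem}

\prf
Let $\iota_t$ be the position coordinate that equals $1$ at token $t$ and $0$
elsewhere. For an affine function $w$ and large $M$, the neuron
$\relu(w-M(1-\iota_t))$ equals $\relu(w)$ at token $t$ and vanishes at all other
tokens. The first claim follows from $w=\relu(w)-\relu(-w)$.

For the second claim, take the networks given by Lemma~\ref{lem:two}. The first
feedforward layer writes all their first hidden layers. The second computes
their second hidden layers, masked by position as above, and forms the outputs.
The output biases are multiples of $\relu(\iota_t)$.
\eop

\noindent{\bf Proof of Theorem~\ref{thm:cpwl_up}.}
Put $L_0=\lceil n(T-1)/(Hk)\rceil$. Switch off the attention layer of block~1.
For each $s\in[T-1]$, its feedforward layer fills $n$ new rows with
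$T'\bm x_s$ at position $s$, with $-T'\bm x_T$ at position $T$, and with zeros
elsewhere. The average of these rows over all positions is $\bm x_s-\bm x_T$.

A head with $W_K^h=W_Q^h=0$ attends uniformly, under hardmax and under every
softmax. It therefore delivers the averages of any $k$ rows to all tokens.
Blocks $2,\dots,L_0+1$ deliver all $n(T-1)$ averages in this way. Token $t\le T$
now holds $\bm x_t$ and all differences $\bm x_s-\bm x_T$, so $X$ is a linear
function of its state. By Lemma~\ref{lem:tokenwise}, the feedforward layers of
blocks $L_0+1$ and $L_0+2$ compute column $t$ of $f(X)$. The attention layer of
the last block is switched off.
\eop

\noindent{\bf Proof of Theorem~\ref{thm:layer_up}.}
A hardmax head of size two can perform the following routing. Suppose that we
are given disjoint nonempty groups of tokens, and that one group is assigned to
each query position. Give the groups distinct unit vectors in $\R^2$. Let the
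key of a token be the vector of its group, or zero if it has none. Let its query
be the vector of the group assigned to it. Both are linear in the position rows.
Each token then receives the average of a chosen row over its assigned group.

Put $\nu=mp$. Column $t$ of $f$ is a CPWL function of
$\sum_{s=1}^TW_{ts}\bm x_s$, for suitable $W_{ts}\in\R^{\nu\times n}$. Let
$a,a'$ be positive integers with $aa'\le T$. Partition $[T]$ into nonempty sets
$I_1,\dots,I_a$ of size at most $\lceil T/a\rceil$, and also into nonempty sets
$O_1,\dots,O_{a'}$ of size at most $\lceil T/a'\rceil$. Choose distinct tokens
$w(i,j)\in[T]$ for $(i,j)\in[a]\times[a']$.
\begin{itemize}
\item In the first attention layer, token $w(i,j)$ copies all $\bm x_s$ with
$s\in I_i$. With singleton groups this takes $n\lceil T/a\rceil$ heads.
\item In the first feedforward layer, token $w(i,j)$ computes
$a\sum_{s\in I_i}W_{ts}\bm x_s$ for all $t\in O_j$, in increasing order of $t$.
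\item In the second attention layer, each token in $O_j$ averages these rows
over the group $\{w(i,j):i\in[a]\}$. This takes $\nu\lceil T/a'\rceil$ heads.
Token $t$ now holds $\sum_sW_{ts}\bm x_s$.
\item The second and third feedforward layers add the biases and take the
maxima, by Lemma~\ref{lem:tokenwise}. The third attention layer is switched off.
\end{itemize}

If $\nu\le nT$ and $n\le\nu T$, take $a=\lfloor\sqrt{nT/\nu}\rfloor$ and
$a'=\lfloor\sqrt{\nu T/n}\rfloor$. Both head counts are then at most
$4\sqrt{n\nu T}=4\mu(\nu)$. If $\nu>nT$, take $a=1$, $a'=T$, $O_j=\{j\}$ and
$w(1,j)=j$. The second attention layer is then unnecessary, and $nT=\mu(\nu)$
heads suffice. If $n>\nu T$, take $a=T$, $a'=1$, $I_i=\{i\}$ and $w(i,1)=i$. The
first attention layer is then unnecessary, and $\nu T=\mu(\nu)$ heads suffice.

The scores depend only on the position rows. So the softmax attention matrices
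do not depend on $X$, and they converge to the hardmax ones as
$\lambda\to\infty$. The output is a continuous function of $X$ and these
matrices, so the convergence is uniform on $\Omega$.

Finally, the heads use $O(TH)$ nonzero parameters, and the first feedforward
layer uses $O(T^2n\nu)$. Each of the $mT$ maxima uses a number that depends only
on $p$. For bounded $p$ the total is $O(T^2nm)$.
\eop

\end{appendices}

\begin{thebibliography}{99}

\bibitem{abelson} H.~Abelson. Lower bounds on information transfer in
distributed computations. \emph{J. ACM}, 27(2):384--392, 1980.

\bibitem{approx} \emph{Approximation theory for Transformers}. Preprint,
arXiv:2612.28866.

\bibitem{arora} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee. Understanding
deep neural networks with rectified linear units. In \emph{ICLR}, 2018.

\bibitem{bakaev} E.~Bakaev, F.~Brunck, C.~Hertrich, J.~Stade, and
A.~Yehudayoff. Better neural network expressivity: subdividing the simplex.
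arXiv:2505.14338, 2025.

\bibitem{brunck} F.~Brunck, C.~Hertrich, K.~Rue{\ss}, J.~Stade, and
A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

\bibitem{cpw} L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of
multi-layer Transformer. arXiv:2412.02975, 2024.

\bibitem{dooley} G.~Dooley, A.~Yang, Y.~J.~Zhu, D.~Chiang, P.~Cholak, and
A.~Pillay. VC dimension and expressivity of real-valued transformers.
arXiv:2609.31999, 2026.

\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{gv} A.~Gabrielov and N.~Vorobjov. Complexity of computations with
Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and
Finiteness Problems in Differential Equations}, pages 211--250. Kluwer, 2004.

\bibitem{goodfellow} I.~Goodfellow, D.~Warde-Farley, M.~Mirza, A.~Courville,
and Y.~Bengio. Maxout networks. In \emph{ICML}, 2013.

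\bibitem{gyz} L.~Gu, L.~Yang, and F.~Zhou. On the expressive power of
Transformers for maxout networks and continuous piecewise linear functions.
arXiv:2603.03084, 2026.

\bibitem{hlp} B.~Hendrickson, R.~Leland, and S.~Plimpton. An efficient parallel
algorithm for matrix-vector multiplication. \emph{Int. J. High Speed Comput.},
7(1):73--88, 1995.

\bibitem{hertrich} C.~Hertrich, A.~Basu, M.~Di~Summa, and M.~Skutella. Towards
lower bounds on the depth of ReLU neural networks. \emph{SIAM J. Discrete
Math.}, 37(2):997--1029, 2023.

\bibitem{hsu} D.~Hsu. Lower bounds for one-layer transformers that compute
parity. arXiv:2605.12171, 2026.

\bibitem{kajitsuka} T.~Kajitsuka and I.~Sato. Are Transformers with one layer
self-attention using low-rank weight matrices universal approximators? In
\emph{ICLR}, 2024.

\bibitem{km} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension
of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System
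Sci.}, 54(1):169--176, 1997.

\bibitem{khovanskii} A.~G.~Khovanskii. \emph{Fewnomials}. American Mathematical
Society, 1991.

\bibitem{koz} A.~Kozachinskiy. Lower bounds on transformers with infinite
precision. arXiv:2412.20195.

\bibitem{montufar} G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio. On the
number of linear regions of deep neural networks. In \emph{NeurIPS}, 2014.

\bibitem{nw} N.~Nisan and A.~Wigderson. Rounds in communication complexity
revisited. \emph{SIAM J. Comput.}, 22(1):211--219, 1993.

\bibitem{pnp} B.~Peng, S.~Narayanan, and C.~Papadimitriou. On limitations of
the Transformer architecture. arXiv:2402.08164, 2024.

\bibitem{rst} R.~Rajaraman, R.~Sundaram, and A.~Tesfaye. The head complexity of
Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

\bibitem{sht23} C.~Sanford, D.~Hsu, and M.~Telgarsky. Representational
strengths and limitations of transformers. In \emph{NeurIPS}, 2023.

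\bibitem{sht24} C.~Sanford, D.~Hsu, and M.~Telgarsky. Transformers, parallel
computation, and logarithmic depth. In \emph{ICML}, 2024.

\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In
\emph{COLT}, 2016.

\bibitem{subsume} \emph{Transformers subsume MLPs: direct transfer of
approximation rates}. Preprint, arXiv:2612.42868.

\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. In
\emph{NeurIPS}, 2017.

\bibitem{wilkie} A.~J.~Wilkie. Model completeness results for expansions of the
ordered field of real numbers by restricted Pfaffian functions and the
exponential function. \emph{J. Amer. Math. Soc.}, 9(4):1051--1094, 1996.

\bibitem{ysl} C.~Yang, N.~Srebro, and Z.~Li. Tight sample complexity of
Transformers. arXiv:2606.09731, 2026.

\bibitem{yc} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in
Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer, 2004.

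\bibitem{yu} P.~Yu, H.~Jiang, Z.~Bao, R.~Yu, and Q.~Li. The effect of attention
head count on Transformer approximation. arXiv:2510.06662, 2025.

\bibitem{yun} C.~Yun, S.~Bhojanapalli, A.~S.~Rawat, S.~J.~Reddi, and S.~Kumar.
Are Transformers universal approximators of sequence-to-sequence functions? In
\emph{ICLR}, 2020.

\end{thebibliography}

\end{document}
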